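\documentclass[11pt,a4paper]{amsart}
\usepackage[top=4cm,bottom=4cm,left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\Alin}{A^{\mathrm{lin}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[On the Size of Optimal Overweight Codes]{On the Size of Optimal
  Overweight Codes over Large Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  The overweight on a finite ring $R$ gives weight $1$ to the units
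  and weight $2$ to all other non-zero elements. We ask how many words
  a code of length $n$ and minimum overweight distance $d$ can have
  when the ring is large. Let $m$ be the largest size of a proper left
  ideal, let $q=|R|/m$, and put
  $S=q^{\max\{n-d+1,0\}}\,m^{n-\lceil d/2\rceil+1}$.

  We prove that $S$ bounds the size of linear codes over every finite
  local ring. Over an arbitrary finite ring whose residue fields have
  at least $n$ elements, the largest linear code has exactly $S$
  words. We also determine the optimal rate of unrestricted codes over
  every finite ring, up to an error that tends to zero as $|R|$ grows,
  uniformly in $n$ and $d$.

  Unlike the classical Singleton bound, $S$ can be exceeded by
  non-linear codes. This happens for every odd $d$ with
  $n<d\leq 2n-3$, over all sufficiently large rings that are not
  fields. It does not happen over local rings if $d$ is even and
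  $n\geq 8(n-d/2+1)^2$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

For the Hamming metric over a large field, the size of an optimal code
is known: the Singleton bound is an upper bound for all codes, and
Reed--Solomon codes attain it. Since the work of Hammons et
al.~\cite{hamm94} on the Lee weight over $\Z_4$, there has been an
interest in similar statements for other weights on finite rings.
Shiromoto \cite{sh00} gave a Singleton bound for general weights.
Byrne and Weger \cite{bw23} showed that bounds of this type are rarely
attained in the Lee metric, and Pyka and Weger \cite{pw26} recently
studied the codes attaining them for the homogeneous weight on chain
rings.

Gassner, Greferath, Rosenthal and Weger \cite{ggrw21} extended the Lee
weight on $\Z_4$ to all finite rings. Their \emph{overweight} is $1$
on units and $2$ on non-zero non-units. They proved a sphere-packing
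bound, a Gilbert--Varshamov bound and, over local rings, a Plotkin
bound. The journal version \cite{ggrw22} adds a Singleton bound.
In contrast to the Hamming case, these bounds stay far apart as the
alphabet grows. Over $\Z_{p^2}$ with $p\to\infty$, for example, they
only place the optimal rate of long codes with $d=n$ between $0$ and
$1/2$.

This leads us to ask what takes the place of the Singleton bound and
of Reed--Solomon codes for the overweight, and whether linear codes
are still optimal. Let $m$ be the largest size of a proper left ideal
of the finite ring $R$, and let $q=|R|/m$. Our answer is given in
terms of
$$
S_R(n,d)\;=\;q^{\max\{n-d+1,\,0\}}\;m^{\,n-\lceil d/2\rceil+1}.
$$
We show that no linear code over a local ring has more than $S_R(n,d)$
words (Theorem~\ref{thm:local}). If $R$ is any finite ring whose
residue fields have at least $n$ elements, then the largest linear
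code has exactly this size (Theorem~\ref{thm:exact}).

For codes that need not be linear, $S_R(n,d)$ is the optimal size over
local rings up to a factor that does not depend on the ring
(Theorem~\ref{thm:general}). Over all finite rings it gives the
optimal rate up to an error of $7/\sqrt{\ln|R|}$, for all $n$ and $d$
(Corollary~\ref{cor:rate}). The limiting trade-off between rate and
distance is therefore piecewise linear, and its slope can change only
at $d=n$. In the example above, the optimal rate tends to $1/4$.

The last section compares linear and non-linear codes more closely,
and here the parity of $d$ matters. If $d$ is odd and $n<d\leq 2n-3$,
then non-linear codes exceed $S_R(n,d)$ by a constant factor over all
sufficiently large rings other than fields (Theorem~\ref{thm:odd}). If
$d$ is even and $n\geq 8(n-d/2+1)^2$, then no code over a local ring
exceeds $S_R(n,d)$ (Theorem~\ref{thm:even}). We do not determine the
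exact size of optimal non-linear codes in general.

\section{Preliminaries}\label{sec:prelim}

All rings are finite, have an identity $1\neq0$, and need not be
commutative. A \emph{code} of length $n$ over $R$ is a non-empty
subset of $R^n$, and it is \emph{linear} if it is a left submodule.
We write $x_T$ for the restriction of a word $x$ to a set $T$ of
coordinates. For a subset $I\subseteq R$, the symbols $I^n$ and $I^T$
always denote Cartesian powers. The Hamming weight and distance are
denoted by $w_H$ and $d_H$.

\begin{definition}[\cite{ggrw21}]
  The \emph{overweight} $W$ on $R$ takes the value $0$ at $0$, the
  value $1$ on the unit group $R^\times$, and the value $2$ elsewhere.
  For $x,y\in R^n$ we put $W(x)=\sum_i W(x_i)$ and $D(x,y)=W(x-y)$.
\end{definition}

Let $A_R(n,d)$ be the largest size of a code in $R^n$ any two words of
which have distance $D$ at least $d$. Let $\Alin_R(n,d)$ be the
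corresponding number for linear codes. Both are $1$ if $2n<d$, which
includes the case $n=0$.

Let $J$ be the Jacobson radical of $R$. By the Wedderburn theorems,
\begin{equation}\label{eq:wedderburn}
  R/J\;\cong\;M_{\nu_1}(F_1)\times\dots\times M_{\nu_s}(F_s)
\end{equation}
for finite fields $F_1,\dots,F_s$, which we call the \emph{residue
fields} of $R$. An element of $R$ is a unit if and only if its image
in every factor is invertible.

\begin{definition}
  Fix a proper left ideal $I$ of $R$ of the largest possible size. We
  put
  $$
  m=|I|,\qquad q=\frac{|R|}{m},\qquad f=\min_j|F_j|,\qquad
  \sigma=\frac{|R^\times|}{|R|-m}.
  $$
\end{definition}

As $I$ contains no unit, we have $0<\sigma\leq1$, and $W=2w_H$ on
$I^n$. The ideal $I$ contains $J$, and $R/I$ is a simple module of the
smallest possible size, so that $q=\min_j|F_j|^{\nu_j}$. If $R$ is not
a field, then $I$ is non-zero and has a simple submodule. In this case
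$m\geq q$, that is, $m\geq\sqrt{|R|}$. For a local ring we have $I=J$,
$q=f=|R/J|$ and $\sigma=1$.

From now on $n$ and $d$ are integers with $1\leq d\leq 2n$, and
$$
h=\lceil d/2\rceil,\qquad K=n-h+1,\qquad k=\max\{n-d+1,0\}.
$$
Thus $k\leq K$ and $S_R(n,d)=q^km^K$. Two words at overweight distance
at least $d$ differ in at least $h$ coordinates. This gives the known
form of the Singleton bound.

\begin{theorem}[Generic Singleton bound, cf.~\cite{ggrw22,sh00}]
  \label{thm:generic}
  A code in $R^n$ of minimum overweight distance at least $d$ projects
  injectively to any $K$ coordinates. In particular,
  $A_R(n,d)\leq |R|^K=q^Km^K$.
\end{theorem}

In Section~\ref{sec:parity} we will use three results from outside
coding theory. A \emph{fractional matching} of a hypergraph is an
assignment of non-negative weights to its edges such that the edges
through any vertex have total weight at most~$1$.

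\begin{theorem}[Kahn, {\cite[Theorem 1.2]{ka96}}]\label{thm:kahn}
  For every $r\in\mathbb{N}$ and $\gamma>0$ there is $\beta>0$ with
  the following property. Suppose that an $r$-uniform hypergraph has a
  fractional matching of total weight $w$, in which the edges through
  any two distinct vertices have total weight less than $\beta$. Then
  it has at least $(1-\gamma)w$ pairwise disjoint edges.
\end{theorem}

\begin{theorem}[Kirszbraun, \cite{ki34}]\label{thm:kirszbraun}
  A Lipschitz map from a subset of a Euclidean space into a Euclidean
  space extends to the whole space with the same Lipschitz constant.
\end{theorem}

\begin{theorem}[Efron--Stein inequality, \cite{es81,st86}]
  \label{thm:efron}
  Let $V$ and $V'$ be independent and uniform on a finite Cartesian
  product, and let $V^{(i)}$ be $V$ with its $i$th entry replaced by
  $V'_i$. Then every map $\varphi$ from this product into a Euclidean
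  space satisfies
  $$
  \E\|\varphi(V)-\varphi(V')\|^2\;\leq\;
  \sum_i\E\|\varphi(V)-\varphi(V^{(i)})\|^2 .
  $$
\end{theorem}

\section{Bounds for Linear Codes}\label{sec:linear}

In this section we replace the factor $q^K$ in
Theorem~\ref{thm:generic} by $q^k$, first for linear codes over local
rings and then for linear codes over rings with large residue fields.

\subsection{A Singleton Bound over Local Rings}

Let $R$ be local. Every simple module has $q$ elements, so the size of
every finite module is a power of $q$. We start with a version of the
redundancy bound on the covering radius, see \cite{chll97}.

\begin{lemma}\label{lem:redundancy}
  Let $U$ be a finite set and let $M$ be a submodule of $J^U$ of index
  $q^g$. Then every coset of $M$ in $J^U$ contains a word of Hamming
  weight at most $g$.
\end{lemma}

\begin{proof}
  For $G\subseteq U$, regard $J^G$ as the submodule of words supported
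  in $G$. Start with $G=\emptyset$. As long as $M+J^G\neq J^U$, we can
  add a coordinate to $G$ so that $M+J^G$ grows, and then its size
  grows by a factor of at least $q$. After at most $g$ steps we have
  $M+J^G=J^U$.
\end{proof}

The idea of the next proof is as follows. If the reduction of $C$
modulo $J$ is large, then some codeword has only few unit entries. Its
other entries must then be far from $C\cap J^n$, and
Lemma~\ref{lem:redundancy} forces $C\cap J^n$ to be small.

\begin{proposition}\label{prop:unit}
  Let $R$ be a local ring that is not a field, and let
  $C\subseteq R^n$ be a linear code of minimum overweight distance at
  least $d$. If $C\not\subseteq J^n$, then
  $$|C|\;\leq\;q^{\,n-d+1}\,m^K .$$
\end{proposition}

\begin{proof}
  Put $C_0=C\cap J^n$, and let $b\geq1$ be the dimension of the image
  of $C$ in $(R/J)^n$, so that $|C|=q^b|C_0|$. Let $B$ be an
  information set of this image. By Nakayama's lemma the projection
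  $C\to R^B$ is surjective. Hence there is $c\in C$ with
  $c_B=(1,0,\dots,0)$. Let $t\geq1$ be the number of unit entries of
  $c$, and let $U$ be the set of the other $n-t$ coordinates. As $c$
  has at least $b-1$ zero entries, we have
  \begin{equation}\label{eq:first}
    d\;\leq\;W(c)\;\leq\;2(n-b+1)-t .
  \end{equation}

  Let $M$ be the projection of $C_0$ to $U$, and let $q^g$ be its
  index in $J^U$. Since $c_U\in J^U$, Lemma~\ref{lem:redundancy} gives
  $c'\in C_0$ such that $c-c'$ has at most $g$ non-zero entries in
  $U$. Its $t$ entries outside $U$ are units. Therefore
  \begin{equation}\label{eq:second}
    d\;\leq\;W(c-c')\;\leq\;t+2g .
  \end{equation}
  Adding \eqref{eq:first} and \eqref{eq:second} yields
  $b-g\leq n-d+1$.

  As $J$ is non-zero and nilpotent, there is a non-zero $a\in J$ with
  $aJ=0$. The codeword $ac$ has exactly $t$ non-zero entries, so
  $t\geq h$ and $|U|<K$. Extend $U$ to a set of $K$ coordinates. By
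  Theorem~\ref{thm:generic}, $C_0$ projects injectively to this set,
  and so
  $$|C_0|\;\leq\;|M|\,m^{K-|U|}\;=\;q^{-g}m^K .$$
  We conclude that $|C|\leq q^{b-g}m^K\leq q^{n-d+1}m^K$.
\end{proof}

\begin{theorem}[Singleton bound over local rings]\label{thm:local}
  For every finite local ring $R$ and all $1\leq d\leq 2n$ we have
  $$\Alin_R(n,d)\;\leq\;S_R(n,d).$$
\end{theorem}

\begin{proof}
  For a field this is the classical Singleton bound. Otherwise, a code
  contained in $J^n$ has at most $m^K$ words, because it projects
  injectively to $K$ coordinates. All other linear codes are covered
  by Proposition~\ref{prop:unit}.
\end{proof}

\begin{remark}
  For $d\geq n+2$ the exponent of $q$ in Proposition~\ref{prop:unit}
  is negative, so a linear code attaining the bound lies in $J^n$.
  This resembles the result of \cite{pw26} that Singleton-optimal
  codes of low rank for the homogeneous weight lie in the socle.
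\end{remark}

\subsection{An Exact Result for Large Residue Fields}

We now allow $R$ to be any finite ring. The upper bound will come from
codewords that consist of units only.

\begin{lemma}\label{lem:allunits}
  Let $1\leq N\leq f$ and let $C\subseteq R^N$ be a linear code whose
  projection to each coordinate is all of $R$. Then $C$ contains a
  word all of whose entries are units.
\end{lemma}

\begin{proof}
  The image of $C$ modulo $J$ is the direct sum of its components over
  the factors in \eqref{eq:wedderburn}. We may thus assume that
  $R=M_\nu(F)$ with $|F|\geq N$. Write the codewords as
  $\nu\times\nu N$ matrices, and let $V$ be the space spanned by their
  rows. Being a left module, $C$ consists of all such matrices with
  rows in $V$. Each of the $N$ block projections
  $\pi_i\colon V\to F^\nu$ is surjective.

  We choose $v_1,\dots,v_\nu\in V$ one after another, so that
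  $\pi_i(v_j)$ lies outside the span of
  $\pi_i(v_1),\dots,\pi_i(v_{j-1})$ for every $i$. This is possible,
  since each step excludes $N$ proper subspaces of $V$, and their
  union has at most $1+N(|V|/|F|-1)<|V|$ elements. The codeword with
  rows $v_1,\dots,v_\nu$ has $N$ invertible blocks.
\end{proof}

For the lower bound we use two nested Reed--Solomon codes, in the
manner of multilevel and generalized concatenated codes
\cite{bz74,ih77}.

\begin{proposition}\label{prop:rs}
  If $n\leq f$, then there is a linear code in $R^n$ with $S_R(n,d)$
  words and minimum overweight distance at least $d$.
\end{proposition}

\begin{proof}
  Choose $\alpha_1,\dots,\alpha_n\in R$ whose images in each factor of
  \eqref{eq:wedderburn} are distinct scalar matrices. Let $C$ consist
  of the words $c$ with
  $$
  c_i=\sum_{j=0}^{K-1}x_j\alpha_i^j,\qquad
  x_0,\dots,x_{k-1}\in R,\quad x_k,\dots,x_{K-1}\in I .
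  $$
  This is a left submodule of $R^n$. Every $K\times K$ submatrix of
  $(\alpha_i^j)$ is invertible modulo $J$, and hence over $R$. It
  follows that $|C|=|R|^km^{K-k}=q^km^K$, and that every non-zero
  codeword has Hamming weight at least $n-K+1=h$.

  Each $\alpha_i$ is central modulo $J\subseteq I$. The simple module
  $R/I$ is a vector space over one of the residue fields, and the
  $\alpha_i$ act on it as distinct scalars $\bar\alpha_i$. Thus
  $$c_i+I\;=\;\sum_{j<k}\bar\alpha_i^{\,j}\,(x_j+I).$$
  If some $x_j$ lies outside $I$, then $k\geq1$, and this polynomial
  expression vanishes for at most $k-1$ values of $i$. Then
  $W(c)\geq n-k+1=d$. Otherwise $c\in I^n$, and
  $W(c)=2w_H(c)\geq 2h\geq d$ unless $c=0$.
\end{proof}

\begin{theorem}\label{thm:exact}
  Let $R$ be a finite ring and $1\leq d\leq 2n$. If
  $f\geq\min\{n,d-1\}$, then $\Alin_R(n,d)\leq S_R(n,d)$. If
  $f\geq n$, then
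  $$\Alin_R(n,d)\;=\;S_R(n,d).$$
\end{theorem}

\begin{proof}
  Let $h\leq N\leq n$, and let $C\subseteq R^N$ be a linear code of
  minimum distance at least $d$. Its projection to any coordinate is a
  left ideal, and the kernel of this projection has at most
  $\Alin_R(N-1,d)$ elements. Hence $|C|\leq qm\,\Alin_R(N-1,d)$.

  If moreover $N\leq d-1$, then no codeword consists of units only. By
  Lemma~\ref{lem:allunits} one of the projections is a proper left
  ideal, and so $|C|\leq m\,\Alin_R(N-1,d)$.

  Exactly $k$ of the $K$ values $N=h,\dots,n$ satisfy $N\geq d$. Since
  $\Alin_R(h-1,d)=1$, the upper bound follows.
  Proposition~\ref{prop:rs} gives equality for $f\geq n$.
\end{proof}

\begin{remark}
  For non-local rings, the hypothesis $f\geq\min\{n,d-1\}$ cannot in
  general be relaxed even by one. Let $R=\F_3\times\F_3$, and let
  $C\subseteq R^4$ be the product of the ternary $[4,2,3]$ simplex code
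  and the repetition code. Its non-zero words have overweight $5$, $6$
  or $8$. It has $27$ words, while $S_R(4,5)=9$.
\end{remark}

\section{Bounds for Arbitrary Codes}\label{sec:general}

We now drop both the linearity of the code and the assumptions on the
ring.

\subsection{A Lower Bound}

The multilevel construction works for every length if we apply the
classical Gilbert--Varshamov bound, see \cite{vanlint}, on each level.

\begin{proposition}\label{prop:lower}
  For every finite ring $R$ we have $A_R(n,d)\geq 4^{-n}S_R(n,d)$.
\end{proposition}

\begin{proof}
  Over an alphabet of size $a$, a Hamming ball of radius $e-1\leq n$
  has at most $2^na^{e-1}$ elements. Hence, for every $e\geq1$, there
  is a code of length $n$ and Hamming distance at least $e$ with at
  least $2^{-n}a^{\max\{n-e+1,0\}}$ words.

  Take such a code $C_1$ with $e=d$ over a set of representatives of
  $R/I$, and such a code $C_2$ with $e=h$ over $I$. Then $C_1+C_2$ has
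  at least $4^{-n}q^km^K$ words. Two words with different components
  in $C_1$ differ in at least $d$ coordinates. Two distinct words with
  the same component in $C_1$ have their difference in $I^n$, so their
  overweight distance is at least $2h\geq d$.
\end{proof}

\subsection{An Upper Bound}

We need a substitute for Lemma~\ref{lem:allunits}. The next lemma says
that two independent samples from a distribution on $R$ are likely to
differ by a unit, unless they are likely to be equal. Its proof is the
averaging argument behind Delsarte's clique bound \cite{de73}.

\begin{lemma}\label{lem:collision}
  Let $X$ and $Y$ be independent and identically distributed random
  elements of $R$. Then
  $$
  \Pr(X-Y\in R^\times)\;\geq\;\sigma\,\bigl(1-m\Pr(X=Y)\bigr).
  $$
\end{lemma}

\begin{proof}
  The $j$th factor in \eqref{eq:wedderburn} contains a field with
  $|F_j|^{\nu_j}\geq q$ elements. By choosing $q$ distinct elements in
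  each of these fields and lifting, we obtain a set
  $\Lambda\subseteq R$ of size $q$ whose distinct elements differ by
  units.

  Let $a,b$ be uniform on $\Lambda$ and let $g$ be uniform on
  $R^\times$, with $X,Y,a,b,g$ independent. Given $g$, the elements
  $X+ga$ and $Y+gb$ are independent and identically distributed, so
  they coincide with probability at least $1/|R|$. Given $a\neq b$,
  the element $g(b-a)$ is uniform on $R^\times$. Therefore
  $$
  \frac1{qm}\;\leq\;\frac1q\Pr(X=Y)+
  \frac{q-1}{q}\cdot\frac{\Pr(X-Y\in R^\times)}{|R^\times|}.
  $$
  This is the claim, because $|R^\times|=\sigma m(q-1)$.
\end{proof}

Combined with the double counting used for the Plotkin bound, as in
\cite{ggrw21}, this shows that shortening a code of large distance at
a well-chosen symbol costs a factor of order $m$ instead of $qm$.

\begin{proposition}\label{prop:shorten}
  If $N\geq h$ and $d>(2-\sigma)N$, then
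  $$
  A_R(N,d)\;\leq\;\frac{N}{d-(2-\sigma)N}\;m\,A_R(N-1,d).
  $$
\end{proposition}

\begin{proof}
  Put $M=A_R(N,d)$ and $M'=A_R(N-1,d)$. Let $X$ and $Y$ be independent
  and uniform on an optimal code of length $N$, and let
  $p_i=\Pr(X_i=Y_i)$. At most $M'$ codewords have a given entry in a
  given coordinate, so $1/M\leq p_i\leq M'/M$. By
  Lemma~\ref{lem:collision},
  $$
  \E\,W(X_i-Y_i)\;=\;2-2p_i-\Pr(X_i-Y_i\in R^\times)\;\leq\;
  2-\sigma-\frac2M+\frac{mM'}{M}.
  $$
  Summing over $i$, we get
  $$
  d-\frac dM\;\leq\;\E\,D(X,Y)\;\leq\;
  (2-\sigma)N-\frac{2N}{M}+\frac{NmM'}{M}.
  $$
  As $d\leq 2N$, it follows that $d-(2-\sigma)N\leq NmM'/M$.
\end{proof}

\begin{theorem}\label{thm:general}
  For every finite ring $R$ and all $1\leq d\leq 2n$ we have
  $$
  4^{-n}\;\leq\;\frac{A_R(n,d)}{S_R(n,d)}\;\leq\;
  3^d\,q^{\lfloor 2(1-\sigma)d\rfloor}.
  $$
  If $R$ is local, the right-hand side can be replaced by
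  $\binom{d-1}{h-1}$.
\end{theorem}

\begin{proof}
  The lower bound is Proposition~\ref{prop:lower}. For the upper bound
  we start from $A_R(h-1,d)=1$ and estimate the $K$ ratios
  $A_R(N,d)/A_R(N-1,d)$ for $N=h,\dots,n$. Each of them is at most
  $|R|=qm$. We will use that
  \begin{equation}\label{eq:product}
    \prod_{N=h}^{d-1}\frac{N}{d-N}\;=\;\binom{d-1}{h-1},
  \end{equation}
  where all factors are at least $1$.

  If $R$ is local, then $\sigma=1$, and
  Proposition~\ref{prop:shorten} bounds the ratio by $mN/(d-N)$ for
  $N\leq d-1$. There are $k$ other values of $N$, so the claim follows
  from \eqref{eq:product}.

  In general, put $r=\lfloor 2(1-\sigma)d\rfloor$. For $N\leq d-1-r$
  we have $d-N>2(1-\sigma)N$, and hence $d-(2-\sigma)N>(d-N)/2$. For
  these $N$ the ratio is at most $2mN/(d-N)$. There are at most $k+r$
  other values of $N$. We obtain
  $$
  A_R(n,d)\;\leq\;2^{d-h}\binom{d-1}{h-1}q^{k+r}m^K
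  \;\leq\;2^{3d/2}q^r\,S_R(n,d),
  $$
  and $2^{3/2}<3$.
\end{proof}

The parameter $\sigma$ need not be close to $1$ when $R$ is large, as
the rings $M_\nu(\F_2)$ show. The next lemma says that in such cases
$q$ is small compared with $|R|$.

\begin{lemma}\label{lem:sigma}
  For every finite ring $R$ we have
  $(1-\sigma)\ln q\leq\sqrt{\ln|R|}$.
\end{lemma}

\begin{proof}
  We have
  $$
  \sigma\;\geq\;\frac{|R^\times|}{|R|}
  \;=\;\prod_{j=1}^s\prod_{i=1}^{\nu_j}\bigl(1-|F_j|^{-i}\bigr)
  \;\geq\;1-\sum_{j=1}^s\frac1{|F_j|-1}.
  $$
  Using $(1-\sigma)^2\leq1-\sigma$ and $\ln q\leq\nu_j\ln|F_j|$ for
  all $j$, we get
  $$
  (1-\sigma)^2(\ln q)^2\;\leq\;
  \sum_{j=1}^s\frac{\nu_j^2(\ln|F_j|)^2}{|F_j|-1}\;\leq\;
  \sum_{j=1}^s\nu_j^2\ln|F_j|\;=\;\ln|R/J|,
  $$
  which is at most $\ln|R|$.
\end{proof}

For $0<\delta\leq2$, let
$\alpha_R(\delta)=\limsup_{n\to\infty}\frac1n\log_{|R|}
A_R(n,\lceil\delta n\rceil)$ be the optimal asymptotic rate.

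\begin{corollary}[Optimal rate over large rings]\label{cor:rate}
  For every finite ring $R$ and all $1\leq d\leq2n$ we have
  $$
  \Bigl|\frac1n\log_{|R|}A_R(n,d)-\frac1n\log_{|R|}S_R(n,d)\Bigr|
  \;\leq\;\frac{7}{\sqrt{\ln|R|}}.
  $$
  In particular, with $\theta=\log_{|R|}q$,
  $$
  \Bigl|\alpha_R(\delta)-\theta\max\{1-\delta,0\}
  -(1-\theta)\Bigl(1-\frac\delta2\Bigr)\Bigr|
  \;\leq\;\frac{7}{\sqrt{\ln|R|}}.
  $$
  If $R$ is local, both errors are at most $2/\log_2|R|$.
\end{corollary}

\begin{proof}
  By Theorem~\ref{thm:general}, Lemma~\ref{lem:sigma} and $d\leq2n$,
  $$
  -\ln4\;\leq\;\frac1n\ln\frac{A_R(n,d)}{S_R(n,d)}\;\leq\;
  2\ln3+4\sqrt{\ln|R|}.
  $$
  Now divide by $\ln|R|$ and use $\ln 4<2\ln3<3\sqrt{\ln2}$. For a
  local ring, the upper estimate can be replaced by $\ln4$, since
  $\binom{d-1}{h-1}\leq4^n$.
\end{proof}

\begin{remark}
  For $R=\Z_{p^2}$ we have $\theta=1/2$, and so
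  $$
  \lim_{p\to\infty}\alpha_{\Z_{p^2}}(\delta)\;=\;
  \begin{cases}
    1-3\delta/4 & \text{if } 0<\delta\leq1,\\
    1/2-\delta/4 & \text{if } 1\leq\delta\leq2.
  \end{cases}
  $$
  Here an overweight ball of radius $e\leq n$ has between $(|R|/2)^e$
  and $2^n|R|^e$ elements. In the same limit, the Gilbert--Varshamov
  bound of \cite{ggrw21} therefore gives $\max\{1-\delta,0\}$, while
  the sphere-packing bound and Theorem~\ref{thm:generic} both give
  $1-\delta/2$. None of them is tight for any $0<\delta<2$.
\end{remark}

\section{A Parity Phenomenon for Non-Linear Codes}\label{sec:parity}

It remains to ask whether $A_R(n,d)$ can really be larger than
$S_R(n,d)$ over rings for which the linear bound holds. We study this
for $d>n$, where $S_R(n,d)=m^K$.

For $x,y\in R^n$, let $z(x,y)$ be the number of zero entries of $x-y$,
and let $t(x,y)$ be the number of its unit entries. Then $D=2n-2z-t$.
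Hence $D(x,y)\geq d$ if and only if
\begin{equation}\label{eq:tz}
  t(x,y)+2z(x,y)\;\leq\;
  \begin{cases}
    2K-1 & \text{if $d$ is odd,}\\
    2K-2 & \text{if $d$ is even.}
  \end{cases}
\end{equation}

\subsection{A Construction for Odd Distance}

Consider the following ten words of length $4$ over $\Z_9$:
\begin{gather*}
  0360,\quad 0606,\quad 3630,\quad 3063,\quad 6303,\quad 6036,\\
  1000,\quad 0133,\quad 3316,\quad 6661.
\end{gather*}
Any two of them agree in at most one coordinate, and two words of the
second row agree nowhere. By \eqref{eq:tz} they form a code of minimum
distance at least $5$. By Theorem~\ref{thm:local}, a linear code of
this length and distance has at most $9$ words.

We generalize this example by combining words in $I^n$ with words that
have exactly one entry outside $I$. We first find a fractional code of
this kind and then round it by Theorem~\ref{thm:kahn}; see \cite{ls24}
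for a use of that theorem for constant-weight codes.

Let $K\geq2$. Fix a prime power $Q\geq n$ and distinct elements
$\alpha_1,\dots,\alpha_n\in\F_Q$. For a coordinate $i$ and a set $T$
of $K$ coordinates, define the subsets
\begin{align*}
  \mathcal P_i&=\bigl\{\alpha_iZ^{K-2}+g \;\bigm|\; \deg g<K-2\bigr\},\\
  \mathcal H_T&=\Bigl\{-Z^{K-1}+\Bigl(\sum_{l\in T}\alpha_l\Bigr)Z^{K-2}
                +g \;\Bigm|\; \deg g<K-2\Bigr\}
\end{align*}
of $\F_Q[Z]$, where $\deg0=-\infty$. Each has $Q^{K-2}$ elements. For
a finite set $\mathcal P$ of polynomials, a set $U$ of coordinates and
$v\in\F_Q^U$, let $[\mathcal P]_U(v)$ be the number of
$p\in\mathcal P$ with $p(\alpha_l)=v_l$ for all $l\in U$. The
\emph{marginal} on $U$ of a function of several coordinates is
obtained by summing over the coordinates outside $U$.

\begin{lemma}\label{lem:marginals}
  There is a function $\lambda\colon\F_Q^n\to\mathbb R$ whose marginal
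  on every set $T$ of $K$ coordinates is
  $$
  \lambda_T\;=\;[\mathcal H_T]_T+\sum_{i\notin T}[\mathcal P_i]_T .
  $$
  The sum of its values is $(n-K+1)Q^{K-2}$.
\end{lemma}

\begin{proof}
  Let $j\in T$ and $U=T\setminus\{j\}$. Comparing the two leading
  coefficients shows that
  $$p\;\longmapsto\;p+\prod_{l\in U}(Z-\alpha_l)$$
  is a bijection from $\mathcal H_T$ to $\mathcal P_j$. It preserves
  the values at $\alpha_l$ for $l\in U$. Hence the marginal of
  $\lambda_T$ on $U$ equals $\sum_{i\notin U}[\mathcal P_i]_U$, which
  depends only on $U$.

  Let $\chi$ be an additive character of $\F_Q^n$ that depends on at
  most $K$ coordinates. Any two $K$-sets containing these coordinates
  are connected by a sequence of such sets in which consecutive
  members share $K-1$ elements. By the first paragraph, the Fourier
  coefficient $\sum_v\lambda_T(v)\chi(v)$ is thus the same for all
  these sets $T$. Take the function on $\F_Q^n$ that has these Fourier
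  coefficients, and coefficient zero at all other characters. Its
  marginals are the $\lambda_T$, and we let $\lambda$ be its real
  part. The sum of its values equals that of any $\lambda_T$.
\end{proof}

\begin{theorem}\label{thm:odd}
  Let $d$ be odd and $n<d\leq2n-3$. There are $\gamma>0$ and $m_0$,
  depending only on $n$ and $d$, such that
  $$A_R(n,d)\;\geq\;(1+\gamma)\,S_R(n,d)$$
  for every finite ring $R$ with $m\geq m_0$. In particular, this
  holds if $R$ is not a field and $|R|\geq m_0^2$.
\end{theorem}

\begin{proof}
  We have $K\geq2$ and $S_R(n,d)=m^K$. With $\lambda$ as in
  Lemma~\ref{lem:marginals}, fix $0<\varepsilon\leq1$ such that
  $\varepsilon\lambda(y)\leq Q^{K-n}$ for all $y$. These choices do
  not depend on $R$. Put $\ell=\lfloor m/Q\rfloor$, and choose
  disjoint subsets $I_a\subseteq I$ of size $\ell$ for $a\in\F_Q$. Let
  $e_i\in R^n$ be the $i$th standard basis vector. We assign weights
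  to the following words.
  \begin{itemize}
  \item[i)] For $y\in\F_Q^n$, each word in the box $\prod_l I_{y_l}$
    has \emph{type $0$} and weight
    $\bigl(Q^{K-n}-\varepsilon\lambda(y)\bigr)\ell^{K-n}$.
  \item[ii)] For $1\leq i\leq n$ and $p\in\mathcal P_i$, each word in
    the box $e_i+\prod_l I_{p(\alpha_l)}$ has \emph{type $i$} and
    weight $\varepsilon\ell^{K-n}$.
  \end{itemize}
  These boxes are pairwise disjoint. The total weight is $w\ell^K$,
  where
  $$
  w\;=\;Q^K-\varepsilon(n-K+1)Q^{K-2}+\varepsilon nQ^{K-2}
  \;=\;Q^K+\varepsilon(K-1)Q^{K-2}.
  $$

  Consider the hypergraph whose vertices are the pairs $(T,v)$ with
  $|T|=K$ and $v\in R^T$. Each of the above words $x$ gives an edge,
  consisting of the $\binom nK$ vertices $(T,x_T)$. We claim that the
  weights form a fractional matching.

  If $v\in\prod_{l\in T}I_{y_l}$ for some $y\in\F_Q^T$, then the words
  through $(T,v)$ have type $0$ or a type $i\notin T$. Their total
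  weight is
  $$
  1-\varepsilon\lambda_T(y)+\varepsilon\sum_{i\notin T}[\mathcal P_i]_T(y)
  \;=\;1-\varepsilon[\mathcal H_T]_T(y)\;\leq\;1 .
  $$
  Any other vertex that lies in an edge has an entry $v_i\notin I$.
  The words through it have type $i$, and $v$ determines their
  polynomial $p$. Their total weight is thus $\varepsilon\leq1$. This
  proves the claim.

  Two distinct vertices of an edge prescribe at least $K+1$
  coordinates. Hence the words through both form a fraction of at most
  $\ell^{-K-1}$ of each box, and their total weight is at most
  $w/\ell$. By Theorem~\ref{thm:kahn}, as $m\to\infty$ there is a set
  $C$ of at least
  $$
  (1-o(1))\,w\ell^K\;=\;
  \Bigl(1+\frac{\varepsilon(K-1)}{Q^2}-o(1)\Bigr)m^K
  $$
  of our words, any two of which satisfy $z\leq K-1$.

  It remains to check \eqref{eq:tz} for distinct $x,x'\in C$. Entries
  in the same coset of $I$ do not differ by a unit. So if $x$ and $x'$
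  have the same type, or if one of them has type $0$, then $t\leq1$
  and $t+2z\leq2K-1$. If they have distinct non-zero types, then
  $t\leq2$. In this case their polynomials $p,p'$ are distinct and
  have degree at most $K-2$, and $x_l=x'_l$ implies
  $p(\alpha_l)=p'(\alpha_l)$. Hence $z\leq K-2$ and $t+2z\leq2K-2$.

  The theorem follows with $\gamma=\varepsilon(K-1)/(2Q^2)$.
\end{proof}

\subsection{A Singleton Bound for Even Distance}

For the rest of the paper, $R$ is local and $d$ is even. Then $t(x,y)$
is the Hamming distance between the reductions of $x$ and $y$ modulo
$J$. For a code $C$, let $\tau(C)$ be the average of $t(x,y)$ over all
$(x,y)\in C\times C$.

By \eqref{eq:tz}, two codewords that agree in $K-1$ coordinates now
have the same reduction. After projecting to $K$ coordinates,
codewords with different reductions are therefore never adjacent. The
next lemma measures the space that is lost in this way.

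\begin{lemma}\label{lem:poincare}
  Let $C\subseteq R^n$ be a code of minimum overweight distance at
  least $d$. Let $T$ be a set of $K$ coordinates such that
  $x_T\in J^T$ for all $x\in C$. Then
  $$
  \Bigl(\frac{|C|}{m^K}\Bigr)^2\bigl(2K+\tau(C)\bigr)\;\leq\;2K .
  $$
\end{lemma}

\begin{proof}
  The projection to $T$ is injective on $C$, so its image $\Omega$ has
  density $a=|C|/m^K$ in $J^T$. For distinct $x,y\in C$ we have
  $z(x,y)\geq K-d_H(x_T,y_T)$, and \eqref{eq:tz} gives
  \begin{equation}\label{eq:lipschitz}
    t(x,y)\;\leq\;2\bigl(d_H(x_T,y_T)-1\bigr).
  \end{equation}

  Replacing the letters by orthogonal vectors of length $1/\sqrt2$
  embeds any Hamming space into a Euclidean space, in such a way that
  $d_H$ becomes the squared distance. Applied to $(R/J)^n$, this gives
  a map $\varphi$ from $\Omega$ to a Euclidean space with
  $\|\varphi(x_T)-\varphi(y_T)\|^2=t(x,y)$. We embed $J^T$ in the same
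  way. By \eqref{eq:lipschitz} and Theorem~\ref{thm:kirszbraun}, the
  map $\varphi$ extends to $J^T$ so that
  $$\|\varphi(v)-\varphi(v')\|^2\;\leq\;2\,d_H(v,v')
  \qquad\text{for all } v,v'\in J^T.$$

  We now apply Theorem~\ref{thm:efron} on $J^T$. The left-hand side is
  at least $a^2\tau(C)$. On the right-hand side,
  $\|\varphi(V)-\varphi(V^{(i)})\|^2$ is at most $2$, and by
  \eqref{eq:lipschitz} it vanishes if $V$ and $V^{(i)}$ both lie in
  $\Omega$. Given the coordinates other than $i$, these two words are
  independent and identically distributed. By the Cauchy--Schwarz
  inequality, they both lie in $\Omega$ with probability at least
  $a^2$. We obtain $a^2\tau(C)\leq2K(1-a^2)$, which is the claim.
\end{proof}

\begin{theorem}[Singleton bound for even distance]\label{thm:even}
  Let $R$ be a finite local ring, let $d\leq 2n$ be even, and assume
  that $n\geq8K^2$, where $K=n-d/2+1$. Then
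  $$A_R(n,d)\;\leq\;S_R(n,d)\;=\;m^K,$$
  and every code attaining this bound lies in a coset of $J^n$. If
  moreover $n\leq m+1$, then $A_R(n,d)=m^K$.
\end{theorem}

\begin{proof}
  The assumption implies $d>n$, so $S_R(n,d)=m^K$. Let $C$ be a code
  of minimum distance at least $d$, and put $\tau=\tau(C)$. By
  \eqref{eq:tz} we have $t(x,y)\leq2K-2$ for all $x,y\in C$.

  In each coordinate $i$, choose a most frequent coset of $J$. After
  translating $C$, we may assume that it is $J$ itself. Let
  $\varepsilon_i$ be the fraction of codewords with $x_i\notin J$. Two
  independent uniform codewords differ modulo $J$ in coordinate $i$
  with probability at least $\varepsilon_i$, so
  $\sum_i\varepsilon_i\leq\tau$. Let $T$ consist of $K$ coordinates
  with the smallest $\varepsilon_i$, and let
  $C'=\{x\in C\mid x_T\in J^T\}$. Then $|C'|=(1-\varepsilon)|C|$,
  where
  $$
  \varepsilon\;\leq\;\frac{K\tau}{n}\;\leq\;\frac{\tau}{8K}\;<\;1 .
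  $$

  At most a fraction $2\varepsilon$ of the pairs in $C\times C$ lie
  outside $C'\times C'$. Thus
  $\tau\leq(1-\varepsilon)^2\tau(C')+2\varepsilon(2K-2)$, and it
  follows that
  $$
  (1-\varepsilon)^2\bigl(2K+\tau(C')\bigr)\;\geq\;
  2K+\tau-(8K-4)\varepsilon\;\geq\;2K+\frac{\tau}{2K}.
  $$
  Applying Lemma~\ref{lem:poincare} to $C'$, we get
  $$
  \Bigl(\frac{|C|}{m^K}\Bigr)^2\Bigl(2K+\frac{\tau}{2K}\Bigr)\;\leq\;2K .
  $$
  Hence $|C|\leq m^K$. Equality forces $\tau=0$, which means that $C$
  lies in a coset of $J^n$.

  Finally, let $n\leq m+1$. Then $m$ is a prime power, and there is a
  (possibly extended) Reed--Solomon code of length $n$ and dimension
  $K$ over $\F_m$. Any bijection $\F_m\to J$ turns it into a code with
  $m^K$ words and minimum overweight distance $2h=d$.
\end{proof}

\begin{remark}
  For $K\geq2$ and $n\geq8K^2$, Theorems~\ref{thm:odd} and
  \ref{thm:even} show that $A_R(n,d)\leq S_R(n,d)$ holds for all
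  finite local rings if and only if $d$ is even. We do not know
  whether it holds over local rings for every even $d$, nor whether
  the factor $\binom{d-1}{h-1}$ in Theorem~\ref{thm:general} can be
  replaced by an absolute constant.
\end{remark}

\end{document}
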